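# Clifford Tensor Powers Without a Stable Range, and the Exact Critical Curve for Clifford Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The irreducible decomposition of the $k$-th tensor power of the $n$-qubit Clifford group is known in the stable range $k\le n$. We determine it for all $n$ and $k$, in terms of the irreducible representations of binary symplectic and orthogonal groups. The main step is a multiplicity-free interlacing rule for the Howe correspondence between $\mathrm{Sp}(2n,2)$ and $O^\pm(2m,2)$ at all ranks. We deduce the exact optimal probability of identifying an unknown Clifford unitary from $k$ forward, uncontrolled queries with unrestricted adaptive processing. At $k=2n+c$ it converges to an explicit positive series whose failure tail is $2^{-c^3/6+O(c)}$. Error-free identification takes $2n+2\sqrt n+O(1)$ queries, and we give the exact number for every $n$. These are query bounds; efficient circuits are not addressed.

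## I. Introduction

Optimal multi-copy protocols for unstructured states and unitaries rest on Schur–Weyl duality, which holds for every dimension and every number of copies. The stabilizer counterpart is the decomposition of $C\mapsto C^{\otimes k}$ for the projective Clifford group $\mathcal C_n$, of order
$$|\mathcal C_n|=2^{n^2+2n}\prod_{j=1}^n(4^j-1).$$
Gross, Nezami and Walter described the commutant for $n\ge k-1$ [2], and Bittel *et al.* gave a basis of it for all $n,k$ [4]. The irreducible constituents were found for $k=4$ by Zhu *et al.* [5] and for $k\le n$ by Montealegre-Mora and Gross [3].

Learning thresholds lie at the edge of that range or beyond it. Hayashi and Lu obtained the critical curve for stabilizer-state identification at $k=n+c$ by continuing the spectrum of one operator out of the stable range [1]. Their continuation yields eigenvalues and multiplicities, but no module decomposition. For an unknown Clifford *unitary* the threshold is near $2n$, and the optimum depends on which irreducible representations occur.

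We continue the entire decomposition to all $n,k$ and use it to solve Clifford identification. Chang *et al.* showed that $2n+\lceil\log_2(1/\gamma)\rceil+4$ queries suffice for error $\gamma$, with optimal leading term, and asked for the true dependence on $\gamma$ [6]. The exact forward-query algorithm quoted there, due to Skaras and Ginsparg, uses $4n+3$ queries. We show that the excess over $2n$ is the cube root of $6\log_2(1/\gamma)$ until it saturates at $2\sqrt n$, up to an additive constant.

The closest earlier work concerns odd characteristic. There the interlacing rule for unipotent characters was conjectured by Aubert, Michel and Rouquier [7] and proved by Pan [8]. Ma, Qiu and Zou treated it with Hecke algebras [9]; our primitive representations are their theta-cuspidal ones. Kriz passes from the stable range to all ranks by interpolation [10]. These works do not cover qubits. Our proof also borrows the eta correspondence of Gurevich and Howe [11], the finite-field form of Kudla's filtration [12], and the invariant theory of self-dual codes [13]. The chains in Section VI follow the pattern of Lusztig's cuspidal unipotent characters [14] and their theta lifts [15]. Limits of Plancherel measure for $\mathrm{GL}(n,q)$ were studied by Fulman [16].

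## II. Model and main results

We use three *towers* of groups, indexed by *rank*:

- $G_n=\mathrm{Sp}(2n,2)$ for $n\ge0$;
- $H_m^+=O^+(2m,2)$ for $m\ge0$;
- $H_m^-=O^-(2m,2)$ for $m\ge1$.

The quadratic space of $H_l^\varepsilon$ has
$$S_l=(2^l-\varepsilon)(2^{l-1}+\varepsilon),\qquad A_l=2^{l-1}(2^l-\varepsilon)$$
nonzero singular and nonsingular vectors, respectively. Section III constructs an oscillator representation $\omega^\varepsilon_{n,m}$ of $G_n\times H_m^\varepsilon$, of dimension $4^{nm}$.

A subspace $N$ is *singular* if the defining form vanishes on it. Fix one of dimension $s$. For a representation $\xi$, let $J_s\xi$ be the space fixed by the kernel of $\mathrm{Stab}(N)\to\mathrm{Isom}(N^\perp/N)$. It is a representation $s$ steps down the tower, and is zero if no such $N$ exists.

An irreducible $\xi$ is *primitive* if $J_1\xi=0$. By Lemma 7, the irreducible representations of a tower fall into families $\xi(\lambda,\mu)$. Here $\xi$ is primitive, $\lambda,\mu$ are partitions, and the rank is $\operatorname{rank}\xi+|\lambda|+|\mu|$. We write $\lambda\prec\lambda'$ if $\lambda'_1\ge\lambda_1\ge\lambda'_2\ge\lambda_2\ge\cdots$.

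The *offset* $\delta$ of a primitive $\tau\in\operatorname{Irr}H_l^\varepsilon$ is read from its character at a reflection $h$:
$$A_l\,\chi_\tau(h)/\chi_\tau(1)=2^l(2^\delta-2^{-\delta}),\tag{1}$$
with $\delta=0$ when $l=0$.

**Theorem 1 (Binary Howe correspondence at all ranks).** Fix $\varepsilon$. Offsets are integers, and there is a bijection $\tau\mapsto\sigma$ from the primitive representations of the tower $H^\varepsilon$ to those of $G$, with $\operatorname{rank}\sigma=\operatorname{rank}\tau-\delta$. The two partitions in each family can be ordered so that, for all $n,m$,
$$\omega^\varepsilon_{n,m}\simeq\bigoplus_{\tau}\ \bigoplus_{\lambda\prec\lambda',\ \mu'\prec\mu}\sigma(\lambda',\mu')\otimes\tau(\lambda,\mu).\tag{2}$$
The sum runs over labels of ranks $n$ and $m$, respectively.

For $\pi\in\operatorname{Irr}G_l$, let $M_m(\pi)$ be the sum of the dimensions of its partners in $\omega^\varepsilon_{l,m}$. For $\tau\in\operatorname{Irr}H_l^\pm$, let $L_m(\tau)$ be the same sum in $\omega^\pm_{m,l}$. Both are given by (2), and are zero when the partner group does not exist. Put
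$$R_l^\pm=2^{l-1}(2^l\pm1),\qquad f_j=\prod_{i=0}^{j-1}(4^{n-i}-1),\qquad g_j=\prod_{i=0}^{j-2}S_{m-i}.$$

**Theorem 2 (All Clifford tensor powers).** Let $n,k\ge1$ and $m=\lfloor(k-1)/2\rfloor$. Let $\varepsilon=+$ if $m\equiv0,3\pmod4$, and $\varepsilon=-$ otherwise. The inequivalent irreducible constituents of $C^{\otimes k}$ correspond to the labels of nonzero multiplicity below, where $1\le j\le n$.

| $k$ | label | dimension | multiplicity |
|---|---|---|---|
| odd | $\pi\in\operatorname{Irr}G_n$ | $2^n\dim\pi$ | $M_m(\pi)$ |
| $2\bmod4$ | $\tau\in\operatorname{Irr}H_n^\pm$ | $R_n^\pm\dim\tau$ | $L_m(\tau)$ |
| $0\bmod4$ | $\pi\in\operatorname{Irr}G_n$ | $\dim\pi$ | $M_m(\pi)$ |
| $0\bmod4$ | $\pi\in\operatorname{Irr}G_{n-j}$ | $f_j\dim\pi$ | $g_j[M_{m-j+1}(\pi)+S_{m-j+1}M_{m-j}(\pi)]$ |
| $0\bmod4$ | $\tau\in\operatorname{Irr}H^\pm_{n-j}$ | $f_jR^\pm_{n-j}\dim\tau$ | $g_jA_{m-j+1}L_{m-j}(\tau)$ |

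*Proof sketch.* For large $n$, counting invariants shows that the lift from $H^\varepsilon$ to $G_n$ is an isometry after a triangular correction. Its compatibility with $J_1$ and $J_2$ forces it to add one long row to a partition. The same compatibility determines the lift at $n-1$ from the lift at $n$, which gives (2) at every rank. Diagonalizing commuting Pauli operators then reduces each tensor power to oscillator representations. Appendices C and D complete the proofs.

Now let $C\in\mathcal C_n$ be uniformly random. A protocol may apply $C$ at most $k$ times, with arbitrary ancillas and intermediate operations. It has no access to $C^{-1}$ or controlled-$C$. Let $P^*_{n,k}$ be the largest probability of outputting $C$. Lemma 5 shows that this is also the worst-case optimum, and Proposition 12 evaluates it for all $n,k$.

**Theorem 3 (Query complexity).** Let $k=2n+c$.

1. If $4\nmid k$, then $P^*_{n,k}=1$ exactly when $c>\sqrt{4n+1}$, or when $c=\sqrt{4n+1}$ and $k\equiv1\pmod4$.
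2. If $4\mid k$, then $P^*_{n,k}=1$ exactly when $P^*_{n,k-1}=1$.
3. Uniformly in $n\ge1$ and $0\le\gamma\le1/2$, the least $k$ with $P^*_{n,k}\ge1-\gamma$ is
$$2n+\min\left\{\bigl(6\log_2(1/\gamma)\bigr)^{1/3},\ 2\sqrt n\right\}+O(1).\tag{3}$$

To state the limiting curve, put $Q_l=\prod_{i=1}^l(1-4^{-i})$ and $Q=Q_\infty$. Let $\Omega=\{\pm2^s:s\in\mathbb Z\}$ and $X_0=\{x\in\Omega:|x|<1\}$. A *configuration* $X\subset\Omega$ has finitely many particles $\mathcal P=X\setminus X_0$ and holes $\mathcal H=X_0\setminus X$. Its *charge* is $|\mathcal P|-|\mathcal H|$. With $\Delta$ the Vandermonde product, define
$$W(X)=\frac{\Delta(\mathcal P)^2\Delta(\mathcal H)^2}{\prod_{x\in\mathcal P,\,y\in\mathcal H}(x-y)^2}\prod_{\pm2^s\in\mathcal P}\frac{2^{-2s^2-s}}{Q_s^2}\prod_{\pm2^{-j}\in\mathcal H}\frac{2^{-j-2}}{Q_{j-1}^2}.\tag{4}$$

**Theorem 4 (Fixed-offset curve).** Fix $c=2t+p$ with $t\in\mathbb Z$ and $p\in\{0,1\}$. Then $P^*_{n,2n+c}$ converges to
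$$P_\infty(c)=\frac1{2^pZ}\sum_{\substack{X\text{ of charge }p\\ \max X\ge2^{-t}}}W(X),\qquad Z=\prod_{j\ge0}(1-2^{-2j-1})^{-(2j+1)}.\tag{5}$$
As $c\to+\infty$,
$$P_\infty(-c)=\Theta\bigl(2^{-(c^2+3c)/2}\bigr),\qquad 1-P_\infty(c)=2^{-c^3/6+O(c)}.$$

The left tail has the same order as for stabilizer states in [1]. The right tail is much thinner than the law $2^{-c}$ found there.

## III. Optimal protocol and oscillator reduction

We first express the optimum through the constituents of $C^{\otimes k}$, and then separate the Pauli part of that representation from its symplectic part. The first step is known for general group oracles [17], [18].

**Lemma 5 (Optimal identification).** If $d_a$ are the dimensions of the inequivalent constituents of $C^{\otimes k}$, then $P^*_{n,k}=\sum_ad_a^2/|\mathcal C_n|$. A parallel protocol attains this value for every $C$.

*Proof:* See Appendix A.I.

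Let $(E,q)$ be a nondegenerate binary quadratic space of dimension $2m$ and type $\varepsilon$, with polar form $b$. Thus $\sum_e(-1)^{q(e)}=\varepsilon2^m$. The group $H_m^\varepsilon$ acts by permutations on functions of $y=(y_1,\dots,y_n)\in E^n$. Consider the following operators, which commute with it:

- linear substitutions by $\mathrm{GL}(n,2)$;
- multiplication by $(-1)^{q(y_i)}$;
- $\varepsilon$ times the unitary Fourier transform in $y_i$.

Let $V=\mathbb F_2^{2n}$ carry its symplectic form $\langle\cdot,\cdot\rangle$. For $v=(x,z)\in V$ and $e\in E$, set
$$\Gamma(v,e)f(y)=(-1)^{(x\cdot z)q(e)+\sum_iz_ib(e,y_i)}f(y+x\otimes e).$$

**Lemma 6 (Oscillator representation).**

1. Sending the CNOT, phase and Hadamard gates to these three kinds of operators defines a real representation $\omega^\varepsilon_{n,m}$ of $G_n\times H_m^\varepsilon$.
2. Orthogonal sums of spaces $E$ give tensor products. For a hyperbolic plane, the representation of $G_n$ is the permutation representation $\mathbb C[V]$.
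3. Let $\varphi$ be a quadratic form of type $\pm$ on $V$ with polar form $\langle\cdot,\cdot\rangle$. On $O(\varphi)\simeq H_n^\pm$, the representations $\omega^\varepsilon_{n,m}$ and $\omega^\pm_{m,n}$ agree up to a linear character.
4. Let $k$ be odd and $m,\varepsilon$ as in Theorem 2. Up to phases, $C^{\otimes k}\simeq C\otimes\omega^\varepsilon_{n,m}$ if $k\equiv1\pmod4$, and $C^{\otimes k}\simeq\overline C\otimes\omega^\varepsilon_{n,m}$ otherwise.

*Proof:* See Appendix A.II.

## IV. Families of representations

To follow a representation as the rank changes, we need labels on which the operators $J_s$ act explicitly. The next lemma is the relevant case of Howlett–Lehrer theory [19].

**Lemma 7 (Bipartition labels).** The following hold in each tower.

1. The irreducible representations form disjoint families $\xi(\lambda,\mu)$, one for each primitive $\xi=\xi(\varnothing,\varnothing)$, with
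$$J_s\,\xi(\lambda,\mu)=\bigoplus_{\substack{\lambda'\prec\lambda,\ \mu'\prec\mu\\ |\lambda'|+|\mu'|=|\lambda|+|\mu|-s}}\xi(\lambda',\mu').\tag{6}$$
2. A bipartition of size at least two is determined by its images under $J_1$ and $J_2$. Hence (6) fixes the labels of a family up to exchanging $\lambda$ and $\mu$.
3. If $\xi$ has rank $l$, then $\dim\xi((r),\varnothing)=\Theta(\alpha^r)$ and $\dim\xi(\varnothing,(r))=\Theta(\alpha'^r)$. Here $\alpha\alpha'=2^{4l+2}$ for $G$ and $\alpha\alpha'=2^{4l}$ for $H^\pm$.

*Proof:* See Appendix B.

## V. Stable range and descent

With these labels we can identify the lift for large $n$ and carry it down to every rank. For $\tau\in\operatorname{Irr}H_m^\varepsilon$, let $\theta_n(\tau)=\operatorname{Hom}_{H_m^\varepsilon}(\tau,\omega^\varepsilon_{n,m})$. Extend $\theta_n$ linearly to virtual representations of the whole tower. The operator $J=\sum_{s\ge0}J_s$ is unitriangular, so we may define
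$$\eta_n=\theta_nJ^{-1}.$$

**Lemma 8 (Isometry and recursion).**

1. Given finitely many distinct irreducible $\tau$ from the two orthogonal towers, the $\eta_n(\tau)$ are distinct irreducible representations for all large $n$.
2. For all $n\ge s$,
$$J_s\eta_n=\sum_{a=0}^s\eta_{n-s}J_a.\tag{7}$$

*Proof:* See Appendix C.I.

Part 1 is a version of the stable theorem of [3]. Identify a family with Schur functions $s_\lambda\otimes s_\mu$. For any integer $d$, define $s_{(d,\lambda)}$ by the Jacobi–Trudi determinant.

**Proposition 9 (Descent).** For each primitive $\tau$ there is a primitive $\sigma$, of some rank $n_0$, such that with suitable orderings
$$\eta_n\bigl(\tau(\lambda,\mu)\bigr)=s_{(n-n_0-|\lambda|-|\mu|,\,\lambda)}\otimes s_\mu\tag{8}$$
in the family of $\sigma$, for every $n\ge0$. Equivalently, (2) holds.

*Proof:* See Appendix C.II.

## VI. Offsets and dimensions

Proposition 9 leaves the rank $n_0$ undetermined. We now compute it, together with the dimensions needed in Lemma 5. Write $\delta=\operatorname{rank}\tau-n_0$. Let $\operatorname{sgn}(h)=(-1)^{\dim\operatorname{Fix}h}$ be the Dickson character of an orthogonal group.

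**Lemma 10 (Offsets and roots).**

1. Each primitive $\sigma$ has exactly one partner in each orthogonal tower. The two partners induce opposite orderings of the family of $\sigma$, and their values of $\delta$ sum to one.
2. We have $\tau(\lambda,\mu)\otimes\operatorname{sgn}=(\tau\otimes\operatorname{sgn})(\mu,\lambda)$, and twisting sends $\delta$ to $-\delta$.
3. If $\xi=\tau(\lambda,\mu)$ has rank $m$ and $D=2^n$, then
$$\dim\eta_n(\xi)=\frac{\dim\xi}{|H_m^\varepsilon|}\prod_{i=1}^{m-\delta}\bigl(D-2^{m-\delta+\lambda_i-i}\bigr)\prod_{i=1}^{m+\delta}\bigl(D+2^{m+\delta+\mu_i-i}\bigr).\tag{9}$$
In particular, $\delta$ is the offset (1).

*Proof:* See Appendix D.I.

Call a primitive orthogonal representation of offset zero a *seed*. Alternately changing tower and twisting moves the offset along
$$0\leftrightarrow1\leftrightarrow-1\leftrightarrow2\leftrightarrow-2\leftrightarrow\cdots.$$
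Thus the pairs $(\sigma,\tau)$ of any given offset are in bijection with the seeds. A seed of rank $\rho$ and type $\varepsilon_0$ gives
$$\operatorname{rank}\tau=\rho+\delta^2,\qquad\operatorname{rank}\sigma=\rho+\delta^2-\delta,\qquad\varepsilon=\varepsilon_0(-1)^\delta.\tag{10}$$
Attach to $\tau(\lambda,\mu)$ the charge $p=0$, to $\sigma(\lambda,\mu)$ the charge $p=1$, and to either the configuration
$$X=\{2^{\lambda_i-i-\delta+p}\}_{i\ge1}\cup\{-2^{\mu_i-i+\delta}\}_{i\ge1}.$$
Configurations of charge $p$ correspond bijectively to triples $(\delta,\lambda,\mu)$. The rank of the representation is $\rho+\|X\|$, where $\|X\|=\delta^2-p\delta+|\lambda|+|\mu|$.

Put $\kappa(G_n)=Q_n$ and $\kappa(H_m^\varepsilon)=2Q_m/(1+\varepsilon2^{-m})$. Then $|G_n|=2^{2n^2+n}\kappa(G_n)$ and $|H_m^\varepsilon|=2^{2m^2-m}\kappa(H_m^\varepsilon)$. For an irreducible representation $\xi$ of one of these groups $K$, set
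$$\beta(\xi)=\frac{(\dim\xi)^2}{|K|\,\kappa(K)}.$$

**Proposition 11 (Dimension formula).** If $\xi$ has configuration $X$ and seed $\xi_0$, then $\beta(\xi)=W(X)\beta(\xi_0)$.

*Proof:* See Appendix D.II.

## VII. Finite optimum and tail asymptotics

Individual seeds enter the success probability only through their total weight. Let $B_\rho^\pm$ be the sum of $\beta$ over the seeds of rank $\rho$ and type $\pm$, with $B^\pm_\rho=0$ for $\rho<0$. These sums can be found without a character table. Put $B^\pm(z)=\sum_\rho B^\pm_\rho z^\rho$ and
$$F(z)=\prod_{j\ge0}(1-4^{-j}z)^{-(j+1)},\qquad Y(z)=\prod_{j\ge0}(1-4^{-j}z)^{-1}.$$

Plancherel measure gives $\xi\in\operatorname{Irr}K$ the mass $(\dim\xi)^2/|K|$. Let $\mathcal O(n,m)$ be the mass of the $\pi\in\operatorname{Irr}G_n$ with $M_m(\pi)>0$. Let $\mathcal E(n,m)$ be the mass of the $\tau\in\operatorname{Irr}H_n^\pm$ with $L_m(\tau)>0$, averaged over the sign with weights $(1\pm2^{-n})/2$.

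**Proposition 12 (Finite optimum).** We have
$$B^+(z)+B^-(z)=\frac{Y(z)}{F(z/2)F(z/8)},\qquad B^+(z)-B^-(z)=\frac{Y(z/2)}{F(z/4)^2}.\tag{11}$$
Whenever the partner group of rank $m$ exists,
$$\mathcal O(n,m)=Q_n\sum_{\substack{\text{charge }1\\ \max X\ge2^{n-m}}}W(X)B^{\varepsilon(-1)^\delta}_{n-\|X\|},$$
$$\mathcal E(n,m)=Q_n\sum_{\substack{\text{charge }0\\ \max X\ge2^{n-m-1}}}W(X)\bigl(B^+_{n-\|X\|}+B^-_{n-\|X\|}\bigr).$$
Take $m,\varepsilon$ as in Theorem 2. Then $P^*_{n,k}=\mathcal O(n,m)$ for odd $k$, and $P^*_{n,k}=\mathcal E(n,m)$ for $k\equiv2\pmod4$. For $4\mid k$,
$$P^*_{n,k}=\frac{\mathcal O(n,m)}{4^n}+\sum_{j=1}^n\frac{Q_n}{Q_{n-j}}\left[\frac{2^j}{4^n}\mathcal O(n-j,m-j+1)+2^{-j}\mathcal E(n-j,m-j)\right].\tag{12}$$

*Proof:* See Appendix E.I.

**Lemma 13 (Two tails).** Write $c=2t+p$ and sum over configurations of charge $p$. Then
$$\sum_{\max X<2^{-t}}W(X)=2^{-c^3/6+O(c)}\quad(c\ge1),$$
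$$\sum_{\max X\ge2^{-t}}W(X)=\Theta\bigl(2^{-(c^2+3|c|)/2}\bigr)\quad(c\le-1).$$

*Proof:* See Appendix E.II. Theorems 3 and 4 are proved in Appendices E.III and E.IV.

## VIII. Small cases

The formulas can be compared with known results.

For $k=4$ we have $m=1$ and $\varepsilon=-$. The third row of Theorem 2 gives the dimensions $(D+1)(D+2)/6$, $(D^2-1)/3$ and $(D-1)(D-2)/6$. For $n\ge3$, the squared multiplicities in the last three rows sum to $6+6+18=30$. Both statements agree with [5].

For trivial $\xi$, formula (9) multiplied by $D$ is the sector multiplicity of [1] for odd $k$.

For one qubit, Proposition 12 gives $24P^*_{1,k}=4,10,20,23,24$ at $k=1,\dots,5$, in agreement with the character table of the binary octahedral group. The error-free query numbers for $n=1,\dots,6$ are $5,9,10,13,15,17$.

Summing the leading terms of (5) gives $P_\infty(c)\approx0.44,\ 0.83,\ 0.984,\ 0.9997$ for $c=0,1,2,3$. These approximations are not used in any proof.

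## IX. Conclusion

Every tensor power of the qubit Clifford group is governed by the interlacing rule (2). The constituents that appear last are those of large offset. By (10), an offset $\delta$ requires rank about $\delta^2$, which accounts for the extra $2\sqrt n$ queries in error-free identification. Their small Plancherel mass accounts for the cubic tail.

As in the stable theory, individual dimensions take orthogonal character degrees as input, here only those of the seeds. The identification formulas need no such input. We leave open efficient implementations of the optimal protocol and of the change of basis in Theorem 2.

## Appendix A. Optimal protocol and oscillator representation

### A.I. Proof of Lemma 5

Let $d=\sum_ad_a^2$, the dimension of the span of the operators $C^{\otimes k}$. After purification, the final vector of any protocol is a linear function of $C^{\otimes k}$. All these vectors lie in a space of dimension at most $d$. Any measurement therefore has average success at most $d/|\mathcal C_n|$.

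Conversely, use the input $\bigoplus_a(d_a/\sqrt d)\,|\Phi_a\rangle$, where $\Phi_a$ is maximally entangled between one copy of constituent $a$ and an ancilla. By Schur orthogonality, the outputs $\psi_C$ form a tight frame in dimension $d$. The measurement with elements $(d/|\mathcal C_n|)|\psi_C\rangle\langle\psi_C|$ attains the bound for every $C$. ∎

### A.II. Proof of Lemma 6

Direct substitution gives
$$\begin{aligned}\Gamma(v,e)\Gamma(v,e')&=\Gamma(v,e+e'),\\ \Gamma(v,e)\Gamma(v',e)&=(-1)^{\langle v,v'\rangle q(e)}\Gamma(v+v',e),\\ \Gamma(v,e)\Gamma(v',e')&=(-1)^{\langle v,v'\rangle b(e,e')}\Gamma(v',e')\Gamma(v,e),\end{aligned}\tag{13}$$
with $\Gamma(v,0)=1$. These operators generate all translations and characters of $E^n$, hence the full matrix algebra. Relations (13) present that algebra, since they reduce every word to one of $2^{4nm}$ ordered monomials.

*Part 1.* Each listed operator conjugates $\Gamma(v,e)$ to $\Gamma(gv,e)$, where $g$ is the symplectic matrix of the corresponding gate. These matrices generate $G_n$. The operators are real, so they generate an extension of $G_n$ by a subgroup of $\{\pm1\}$. We must exclude $-1$.

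Every vector $\psi$ in the orbit of the delta function at $0$ spans the common fixed line of the $\Gamma(v,e)$ with $v$ in some Lagrangian. Substitutions and phases move any Lagrangian to a coordinate one. Hence $\psi$ is supported on $U\otimes E$ for some $U\le\mathbb F_2^n$. On this support, $\psi/\psi(0)$ is a product of signs $(-1)^{q(y_i)}$ and $(-1)^{b(y_i,y_j)}$.

Substitutions and phases preserve $\psi(0)$. The Fourier generator in $y_1$ multiplies it by
$$\varepsilon2^{-m}\sum_e\frac{\psi(e,0,\dots,0)}{\psi(0)}\in\varepsilon2^{-m}\{1,\ 4^m,\ \varepsilon2^m\}.$$
Thus $\psi(0)$ is always an integer power of $\varepsilon2^{-m}$, and is never $-1$.

*Part 2.* The generators factor over orthogonal sums. In a hyperbolic plane with singular basis $e,e'$, the indicator of $\langle e\rangle^n$ is fixed by $G_n$. Its images under the $\Gamma(v,e')$ form a basis that $G_n$ permutes like $V$.

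*Part 3.* The operators $\Gamma'(e,v)=(-1)^{\varphi(v)q(e)}\Gamma(v,e)$ satisfy (13) with the roles of $V$ and $E$ exchanged. This identifies the two representation spaces. The two actions of $O(\varphi)$ permute the $\Gamma'$ identically, so they differ by scalars.

*Part 4.* Write $\mathbb F_2^k=\langle\mathbf1\rangle\perp E$, where $E$ is the even-weight subspace and $q(e)=|e|/2\bmod2$. Its Gauss sum is $\operatorname{Re}(1+i)^k$, which has the stated sign $\varepsilon$. Since $|a\mathbf1+e|\equiv ka+2q(e)\pmod4$, the tensor powers of all three gates factor as claimed. ∎

## Appendix B. Families of representations

*Proof of Lemma 7.* Let $I$ be the adjoint of $J_1$, namely induction from the stabilizer of a nonzero singular vector. That stabilizer has at most three orbits on nonzero singular vectors: the vector itself, those not perpendicular to it, and the rest. Mackey's formula gives
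$$J_1I=2\,\mathrm{id}+IJ_1.$$
Every irreducible representation occurs in some $I^r\xi$ with $\xi$ primitive: apply $J_1$ as often as possible. The displayed relation shows that distinct pairs $(r,\xi)$ give disj oint representations, and that $\dim\operatorname{End}(I^r\xi)=2^rr!$.

Realize $I^r\xi$ on singular flags $F_1<\dots<F_r$, with fibre $\xi$ attached to $F_r^\perp/F_r$. For a signed permutation $w$, say that $F,F'$ are in position $w$ if some hyperbolic frame $e_{\pm1},\dots,e_{\pm r}$ satisfies
$$F_i=\langle e_1,\dots,e_i\rangle,\qquad F_i'=\langle e_{w1},\dots,e_{wi}\rangle.$$
The two quot ients are canonically identified through $(F_r+F_r')^\perp$. Let $T_w$ sum over the flags in position $w$.

These $2^rr!$ endomorphisms have disjoint supports, so they form a basis. The multiplication rule for Bruhat cells gives $T_wT_{w'}=T_{ww'}$ when lengths add [19]. The simple transpositions satisfy $(T_i-2)(T_i+1)=0$.

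The remaining generator $T_0$ comes from the two-dimensional algebra $\operatorname{End}(I\xi)$. It is self-adjoint, nonzero and traceless, so it has two eigenvalues of opposite signs. Rescale them to $\nu$ and $-1$, with $\nu>0$. Then $\operatorname{End}(I^r\xi)$ is the semisimple Hecke algebra of type $B_r$ with parameters $(\nu,2)$.

The simple modules of this algebra are labelled by bipartitions. The operator $J_s$ restricts a module to type $B_{r-s}\times A_{s-1}$ and retains the part on which the generators of the second factor equal $2$. The multiplicities are those for signed permutation groups [20, Chs. 6 and 9], which gives (6).

For part 2, a bipartition with two removable boxes is the union of its predecessors. Any other bipartition is a single rectangle. Its predecessor determines it, except that $(2)$ and $(1,1)$ share a predecessor, and $J_2$ separates these two. Uniqueness follows by induction on size.

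For part 3, every $T_w$ with $w\ne1$ has trace zero. The idempotents of the two one-row modules therefore have traces
$$\frac{\dim I^r\xi}{\prod_{j=1}^r(2^j-1)(1+\nu^{\pm1}2^{j-1})},$$
where the denominator is the Poincaré polynomial. It has order $2^{r^2}\nu^{\pm r}$. Counting flags shows that the numerator has order $2^{r^2+(2l+1)r}$ for $G$ and $2^{r^2+2lr}$ for $H^\pm$. ∎

## Appendix C. Stable range and descent

### C.I. Proof of Lemma 8

*Part 1.* Take quadratic spaces $E,E'$, and let $\dim(E\perp E')=2l$. By Lemma 6, the $G_n$-intertwiners between their oscillator representations are the $G_n$-invariant functions on $(E\perp E')^n$.

Suppose the types differ. Invariance under phases and substitutions confines the support to tuples spanning a singular subspace. Such subspaces have dimension at most $l-1$, so the support has size $O_l(2^{(l-1)n})$. A nonzero Fourier eigenfunction has support of size at least $2^{ln}$. Hence there are no invariants for large $n$.

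Suppose the types agree. Then $E\perp E'$ is split, and the representation is $\mathbb C[V^l]$. For $n\ge l$, Witt's theorem classifies the orbits on $V^l$ by a quotient of $\mathbb F_2^l$ with an alternating form on it. The number of such data equals the number of maximal singular subspaces $T\le E\perp E'$. The indicators of $T^n$ are invariant. They are independent because a tuple spanning $T$ lies in no other $T'^n$. They therefore form a basis.

Each $T$ is determined by $N=T\cap E$, $N'=T\cap E'$, and an isometry $N^\perp/N\simeq N'^\perp/N'$. Frobenius reciprocity on the orbits of $O(E)\times O(E')$ gives
$$\langle\theta_n\tau,\theta_n\tau'\rangle=\langle J\tau,J\tau'\rangle.$$
Thus $\eta_n$ is an isometry on any fixed finite set of representations once $n$ is large. Each $\eta_n(\tau)$ is then irreducible up to sign.

For $\tau$ of rank $m$ and $D=2^n$,
$$\dim\theta_n(\tau)=\frac1{|H_m^\varepsilon|}\sum_h\overline{\chi_\tau(h)}\,D^{\dim\operatorname{Fix}h}.\tag{14}$$
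The lower-rank corrections have degree at most $2m-2$. So $\dim\eta_n(\tau)$ is a polynomial $p_\tau(D)$ with leading term $D^{2m}\dim\tau/|H_m^\varepsilon|$, and the sign is positive.

*Part 2.* The kernel defining $J_s$ in $G_n$ acts through $\mathrm{GL}(s,2)$ on $y_1,\dots,y_s$, the phases $(-1)^{q(y_i)}$ with $i\le s$, and the operators $\Gamma(v,y_i)$ on the remaining variables.

A fixed function vanishes unless $y_1,\dots,y_s$ span a singular subspace $N$. In the remaining variables it must be a function on $(N^\perp/N)^{n-s}$. There the generators of $G_{n-s}$ act as the oscillator generators of $N^\perp/N$. Since $\mathrm{GL}(s,2)$ is transitive on the tuples spanning $N$,
$$J_s\,\omega^\varepsilon_{n,m}=\bigoplus_{a\le s}\operatorname{Ind}_{\mathrm{Stab}(N_a)}^{H_m^\varepsilon}\omega^\varepsilon_{n-s,m-a},\qquad\dim N_a=a.$$
Thus $J_s\theta_n=\sum_{a\le s}\theta_{n-s}J_a$. The operators $J_a$ commute by (6), and (7) follows. ∎

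### C.II. Proof of Proposition 9

Let $h$ denote multiplication by the sum of all complete symmetric functions, and let $h^\perp$ be its adjoint. Equation (6) says that $J=h^\perp\otimes h^\perp$. Define
$$\tilde\eta_d(s_\lambda\otimes s_\mu)=s_{(d-|\lambda|-|\mu|,\lambda)}\otimes s_\mu.$$
Bernstein's formula [21, Sec. I.5] reads $\sum_is_{(i,\lambda)}=h(h^\perp)^{-1}s_\lambda$. It shows that $\tilde\eta_dJ$ is the degree-$d$ part of $h\otimes h^\perp$. By Pieri's rule, (8) is therefore equivalent to (2). The identity $h_s^\perp h=h\sum_{a\le s}h_a^\perp$ shows that $\tilde\eta$ also satisfies (7).

*Primitive representations.* For large $n$, the representations $\pi_n=\eta_n(\tau)$ are irreducible, with $J_1\pi_n=\pi_{n-1}$ and $J_2\pi_n\ne0$. They lie in one family $\sigma$, and their labels are nested rectangles of consecutive sizes. Such rectangles are rows or columns, and $J_2$ excludes columns. Order the family so that $\pi_n=\sigma((n-n_0),\varnothing)$.

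*Large $n$.* We induct on $r=|\lambda|+|\mu|$. Let $\xi=\tau(\lambda,\mu)$ and $d=n-n_0$. By (7) and the induction hypothesis,
$$J_1\eta_n(\xi)=\eta_{n-1}(\xi)+\tilde\eta_{d-1}(J_1\xi).$$
So the label of $\eta_n(\xi)$ arises by adding a box to $\tilde\eta_{d-1}(\xi')$, where $\xi'$ has size $r-1$. Adding it to the long first row would give $\eta_n(\xi')$, contrary to Lemma 8. Hence $\eta_n(\xi)=\tilde\eta_d(\xi_n^*)$ for a bipartition $\xi_n^*$ of size $r$.

Now compare (7) for $\eta$ and $\tilde\eta$ at $s=1,2$, sorting terms by the number of boxes outside the long row. This gives
$$\xi_n^*=\xi_{n-1}^*,\qquad J_1\xi_n^*=J_1\xi,\qquad J_2\xi_n^*=J_2\xi.$$
For $r=1$, the map $\xi\mapsto\xi^*$ permutes two labels. Order the family of $\tau$ so that it is the identity. For $r\ge2$, Lemma 7 gives $\xi^*=\xi$.

*All $n$.* Both $\eta$ and $\tilde\eta$ satisfy
$$\eta_{n-1}(\xi)=J_1\eta_n(\xi)-\eta_{n-1}(J_1\xi).$$
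Induction on $r$, with descending induction on $n$, proves (8) at every rank. ∎

## Appendix D. Offsets, dimensions and the decomposition

### D.I. Proofs of Lemma 10 and Theorem 1

Fix a primitive $\sigma$ of rank $n_0$. Increasing $m$ by one tensors $\omega^\varepsilon_{n_0,m}$ with $\mathbb C[V]$. The character of $\mathbb C[V]$ has maximal modulus only at the identity. Hence the multiplicity of $\sigma$ is $\Theta(4^{n_0m})$ as $m\to\infty$, in either tower.

*Part 1.* By this estimate and (2), $\sigma$ has a primitive partner in each tower. For large $n$, each partner lifts to one of the two one-row members of the family of $\sigma$. By Lemma 8, distinct partners have distinct lifts. So there are exactly two partners, and their orderings are opposite.

Let their ranks be $m^+$ and $m^-$. By (14), the growth rates in Lemma 7 are $4^{m^+}$ and $4^{m^-}$. Thus $m^++m^-=2n_0+1$.

*Part 2.* The Dickson character is trivial on the kernels defining $J_s$, and it descends to the Dickson character of the quotient. Twisting therefore commutes with $J_s$. By Lemma 7, it either preserves or exchanges the two partitions.

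By (2), the multiplicity space of $\sigma$ in $\omega^\varepsilon_{n_0,m}$ is $\tau(\varnothing,(r))$, where $r=m-\operatorname{rank}\tau$. Let $n_0'$ be the rank of the partner of $\tau\otimes\operatorname{sgn}$. If twisting preserved the order, then $\operatorname{sgn}$ would occur in $\mathbb C[E^{n_0}]\otimes\mathbb C[E^{n_0'}]$ for all large $m$. This is impossible, because for large $m$ every tuple of $n_0+n_0'$ vectors is fixed by a reflection.

The partitions are therefore exchanged, and the two growth rates in the family of $\tau$ are $4^{n_0}$ and $4^{n_0'}$. Lemma 7 gives $n_0+n_0'=2\operatorname{rank}\tau$.

*Part 3.* The new row in (8) has length $n-m+\delta$. The Jacobi–Trudi determinant vanishes when this equals $\lambda_i-i$. The cases with $n\ge0$ give $m-\delta$ positive roots of $p_\xi$. By (14), $p_{\xi\otimes\operatorname{sgn}}(D)=p_\xi(-D)$, so part 2 gives $m+\delta$ negative roots. The degree is $2m$, which proves (9).

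The elements with a fixed space of codimension one are the $A_m$ conjugate reflections. For $\lambda=\mu=\varnothing$, comparing the coefficients of $D^{2m-1}$ in (9) and (14) gives (1). Together with Proposition 9, this proves Theorem 1. ∎

### D.II. Proof of Proposition 11

For a cutoff $N$, put
$$X_N=\{x\in X:|x|\ge2^{-N}\},\qquad w_N(\pm2^s)=2^{-2s^2-s-4Ns},$$
$$\mathcal V_N(X)=\Delta(X_N)^2\prod_{x\in X_N}w_N(x).$$
Consider $w_N(x)\prod_{x'}(x-x')^2$, where $x'$ runs over the points of $(X_0)_N$ other than $x$. As $N\to\infty$, this tends to $2^{-2s^2-s}Q^2/Q_s^2$ for $|x|=2^s\ge1$, and to $2^{j+2}Q^2Q_{j-1}^2$ for $|x|=2^{-j}<1$. For charge $p$, equation (4) therefore becomes
$$W(X)=Q^{-2p}\lim_{N\to\infty}\mathcal V_N(X)/\mathcal V_N(X_0).\tag{15}$$

Let $\xi=\tau(\lambda,\mu)$ have rank $m$ and configuration $X$. Choose $n=m+s$ with $s+\delta\ge\lambda_1$. By (8), $\pi=\eta_n(\xi)$ is irreducible with configuration $X\cup\{2^s\}$. Equation (9) reads
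$$\dim\pi=\frac{4^{mn}\dim\xi}{|H_m^\varepsilon|}\,\frac{Q_n}{Q}\prod_{x\in X}(1-2^{-s}x).$$
Inserting the group orders and using (15), we get
$$\frac{\beta(\pi)}{\beta(\xi)}=\frac{2^{-2s^2-s}}{Q^2}\prod_{x\in X}(1-2^{-s}x)^2=\frac{W(X\cup\{2^s\})}{W(X)}.$$
So $\beta/W$ is preserved by this move and by its inverse. It is also preserved by twisting and by changing tower, since both replace $X$ by $-X$. These moves change the seed at most by a twist.

Combining them, we can add a top point of either sign and remove the top point of the other sign. First empty $\mu$ in this way. Then empty $\lambda$, adding negative points as low as allowed so that $\mu$ stays empty. Finally shift $\delta$ to zero. The result is the seed or its twist, for which $W=1$. ∎

### D.III. Proof of Theorem 2

We use Clifford's theorem in the following form. Suppose a normal subgroup acts by commuting operators. Then the constituents are induced from those of the stabilizers of its joint eigenspaces, taking one eigenspace per orbit. Multiplicities and inequivalence are preserved.

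*Odd $k$.* In Lemma 6(4), the Pauli group acts irreducibly on the first factor and trivially on the second. The constituents therefore correspond to those of $\omega^\varepsilon_{n,m}$.

*The case $k\equiv2\pmod4$.* Here $C^{\otimes k}\simeq C\otimes C\otimes\omega^\varepsilon_{n,m}$ up to phases. Let $P_v$ be the Hermitian Pauli operators. The joint eigenlines of the $P_v\otimes P_v$ have eigenvalues $(-1)^{\varphi(v)}$, with each quadratic refinement $\varphi$ of the symplectic form occurring once. These forms make up two orbits of sizes $R_n^\pm$. Lemma 6(3) gives the second row.

*The case $4\mid k$.* Now $C^{\otimes k}\simeq C\otimes\overline C\otimes\omega^\varepsilon_{n,m}$. The Pauli eigenlines in the first two factors are labelled by $v\in V$. The label $0$ gives the third row. The other $4^n-1$ labels form one orbit, so it remains to restrict $\omega^\varepsilon_{n,m}$ to a vector stabilizer $U\rtimes G_{n-1}$.

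Decompose functions according to $y_1=e$. Each fibre is $\omega^\varepsilon_{n-1,m}$. The abelian group $U$ acts on it through $(-1)^{q(e)}$ and the operators $\Gamma(v',e)$ with $v'\in V'=\mathbb F_2^{2n-2}$. There are three cases.

- If $e=0$, then $U$ acts trivially and we obtain $\omega^\varepsilon_{n-1,m}$.
- If $e$ is one of the $S_m$ nonzero singular vectors, split off a hyperbolic plane containing it. The fibre is $\mathbb C[V']\otimes\omega^\varepsilon_{n-1,m-1}$, with $U$-eigenspaces labelled by $V'$. The label $0$ gives $\omega^\varepsilon_{n-1,m-1}$ with trivial action of $U$. The other $4^{n-1}-1$ labels give the same restriction problem at $(n-1,m-1)$.
- If $e$ is one of the $A_m$ nonsingular vectors, split off a nondegenerate plane containing it. By (13), the eigenspaces are labelled by quadratic refinements $\varphi$ on $V'$. Each is $\omega^\pm_{m-1,n-1}$ restricted to $O(\varphi)$, up to a linear character, by Lemma 6(3).

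Fibres of the same kind are isomorphic, because $H_m^\varepsilon$ permutes them transitively. The trivial, nonzero linear and quadratic characters of $U$ lie in different orbits. Iterating gives the last two rows, with $j$ the depth of the iteration. ∎

## Appendix E. Identification probabilities

### E.I. Proof of Proposition 12

By Proposition 11 and (10), the representations of a group $K$ of rank $n$ with configuration $X$ have total Plancherel mass
$$\kappa(K)\,W(X)\,B^{\varepsilon(-1)^\delta}_{n-\|X\|}.\tag{16}$$

*Seed sums.* We first show that, over configurations of charge zero,
$$\sum W(X)z^{\|X\|}=F(z/2)F(z/8),\qquad\sum(-1)^\delta W(X)z^{\|X\|}=F(z/4)^2.\tag{17}$$
Use (15) at cutoff $N$. By Cauchy–Binet, each sum is a Hankel determinant of order $2N$, normalized by its lowest term in $z$. The point $\pm2^s$ has weight $w_Nz^s$ in the first sum and $\pm w_Nz^s$ in the second.

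Separating even and odd indices factors these determinants as $\mathcal D_0\mathcal D_2$ and $\mathcal D_1^2$, up to constants, where
$$\mathcal D_a=\det\Bigl(\sum_{s\ge-N}4^{s(i+j)}2^{as}w_N(2^s)z^s\Bigr)_{0\le i,j<N}.$$
Expand $\mathcal D_a$ over the exponents $s_i=\lambda_i-i$. Let $\operatorname{ct}(\lambda)$ be the sum of the contents of the boxes of $\lambda$. Since $\sum_i(s_i^2-i^2)=2\operatorname{ct}(\lambda)-|\lambda|$, the normalized term is
$$(2^{a-3}z)^{|\lambda|}\bigl[4^{-\operatorname{ct}(\lambda)}s_\lambda(1,4^{-1},\dots,4^{1-N})\bigr]^2.$$
By the hook formula, the bracket tends to $s_{\lambda^{\mathsf T}}(1,4^{-1},\dots)$. Cauchy's identity [21] gives the coefficientwise limit $F(2^{a-3}z)$, which proves (17).

The masses (16) sum to one for each $H_n^\varepsilon$, and $1/\kappa(H_n^\varepsilon)=(1+\varepsilon2^{-n})/(2Q_n)$. The latter expression vanishes for the absent group $H_0^-$, as required. Add and subtract the equations for the two signs. Euler's identity $\sum_nz^n/Q_n=Y(z)$ then gives (11).

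*Occurrence.* By (2), a representation $\sigma(\lambda,\mu)$ of rank $n$ has a partner of rank $m$ exactly when $m\ge n+\delta-\lambda_1$. This is the condition $\max X\ge2^{n-m}$.

A representation $\tau(\lambda,\mu)$ of rank $n$ has a partner of rank $m$ exactly when $m\ge n-\delta-\mu_1$. This is $\max(-X)\ge2^{n-m-1}$. At charge zero, (16) is invariant under $X\mapsto-X$. The formulas for $\mathcal O$ and $\mathcal E$ follow.

*Success probability.* Insert the dimensions of Theorem 2 into Lemma 5, using
$$|\mathcal C_n|=4^n|G_n|,\qquad R_l^\pm=[G_l:H_l^\pm],\qquad\frac{f_j^2|G_{n-j}|}{|G_n|}=\frac{2^jQ_n}{Q_{n-j}}.$$
This gives the three stated expressions. ∎

### E.II. Proof of Lemma 13

Let the particles have exponents $s_1\ge\dots\ge s_{\ell+p}\ge0$. Let the holes have exponents $-j_i$, where $1\le j_1\le\dots\le j_\ell$. In each difference in (4), factor out the larger modulus. For each point, the remaining factors have a product bounded above and below by positive constants. Hence
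$$-\log_2W(X)=\sum_{i=1}^{\ell+p}\bigl[2s_i^2+(2i+1-2p)s_i\bigr]+\sum_ij_i+2\sum_{i<i'}\min(j_i,j_{i'})+O(\ell+1).\tag{18}$$

Suppose $t\ge0$ and $\max X<2^{-t}$. Then all particles are negative, so $s_i\ge\ell+p-i$. The first sum in (18) is smallest when equality holds throughout, where it equals
$$\ell^3+(2p-\tfrac12)\ell^2+O(\ell).$$
Summing over larger exponents costs a factor $2^{O(\ell+1)}$.

The holes include $2^{-1},\dots,2^{-t}$, so $\ell\ge t$. These holes contribute $t(t+1)(2t+1)/6$ to (18). Each further hole contributes at least its own $j$, so summing over the further holes costs a bounded factor. The total is at most
$$\sum_{\ell\ge t}2^{-\ell^3-(2p-1/2)\ell^2-t^3/3-t^2/2+O(\ell+1)}=2^{-4t^3/3-2pt^2+O(t+1)}.$$
This equals $2^{-c^3/6+O(c)}$. The single minimal configuration with $\ell=t$ gives the matching lower bound.

For $c<0$, the condition $\max X\ge2^{-t}$ forces $s_1\ge s:=\lceil|c|/2\rceil$. At most two particles share an exponent, so the remaining sums in (18) converge uniformly. The total is $O(2^{-2s^2-(3-2p)s})$. A configuration with the single particle $2^s$ attains this order. Finally, $2s^2+(3-2p)s=(c^2+3|c|)/2+p$. ∎

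### E.III. Proof of Theorem 4

Note that $Z=F(1/2)F(1/8)$. In the disc $|z|<2$, the first function in (11) has only a simple pole at $z=1$, and the second is analytic. Therefore
$$B_\rho^\pm\longrightarrow\frac1{2QZ}>0.\tag{19}$$
The weights $W$ are summable at each charge, by (18). Dominated convergence in Proposition 12 gives, for fixed $t$,
$$\mathcal O(n,n+t)\to P_\infty(2t+1),\qquad\mathcal E(n,n+t-1)\to P_\infty(2t).$$
The same argument applied to all of (16) gives $\sum_XW(X)=2^pZ$ at charge $p$.

This proves (5) along $4\nmid k$. In (12), the terms containing $\mathcal O$ total at most $2^{1-n}$. The remaining summands are bounded by $2^{-j}$ and tend to $2^{-j}P_\infty(2t)$. The limit is therefore the same when $4\mid k$. Lemma 13 gives both tails. ∎

### E.IV. Proof of Theorem 3

The only seed of rank zero is the trivial representation of $H_0^+$. A seed of type minus exists in rank one, namely the two-dimensional representation of $H_1^-\simeq S_3$.

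*Odd $c=2t+1$.* Here $m=n+t$. By Appendix E.I, a representation of $G_n$ is missing exactly when $\delta-\lambda_1\ge t+1$. Enlarging $\mu$ raises the rank without affecting this condition. For $t<0$, the choice $\delta=1$, $\lambda=\varnothing$ gives a missing representation at every $n\ge1$.

For $t\ge0$, equation (10) shows that the least rank of a missing representation is $t(t+1)$ if $\varepsilon=(-1)^{t+1}$, and $t(t+1)+1$ otherwise. Thus $P^*_{n,k}=1$ when $c^2>4n+1$, and $P^*_{n,k}<1$ when $c^2<4n+1$. At equality, $k=2(t+1)^2-1\equiv\pm1\pmod8$, so $\varepsilon=+$. Success is then certain exactly when $t$ is even, that is, when $k\equiv1\pmod4$.

*Even $c=2t$ with $k\equiv2\pmod4$.* A representation of $H_n^\pm$ is missing exactly when $\delta+\mu_1\le-t$. Both types count, and $\lambda$ is unrestricted. Using the seed of rank zero, such a representation exists exactly when $t\le0$ or $t^2\le n$. This completes part 1.

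*The case $4\mid k$.* The coefficients in (12) sum to one, as is seen by taking $m$ large. So $P^*_{n,k}=1$ forces $\mathcal O(n,m)=P^*_{n,k-1}=1$. The converse holds because a query can be left unused. This proves part 2.

*Part 3.* By monotonicity in $k$, it suffices to consider odd $c$. The numbers $B_\rho^\pm$ are bounded. Hence (16) and Lemma 13 give
$$1-P^*_{n,2n+c}\le2^{-c^3/6+O(c)}\qquad(c\ge1),$$
uniformly in $n$. They also give $P^*_{n,2n+c}<1/2$ whenever $c$ is below an absolute constant.

For $1\le c\le2\sqrt n-1$, the minimal missing configuration of Appendix E.II has $\|X\|=t(t+1)$. Thus $n-\|X\|\ge\sqrt n-1$. For large $n$, (19) bounds its coefficient in (16) away from zero. In this range, therefore,
$$1-P^*_{n,2n+c}\ge2^{-c^3/6-O(c)}.$$
Solving these two bounds for $c$ and combining them with part 1 gives (3). The finitely many small values of $n$ are absorbed in the constant. ∎
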